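# THE PRICE OF DETERMINISTIC PHASES IN PAIRS OF INCOHERENT BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Oymak and Hassibi studied basis pursuit in a pair of orthonormal bases of $\mathbb C^d$ with coherence $\mu$. They showed that it recovers $m_1$ atoms with fixed positions and random phases, together with $m_2$ atoms with random positions and fixed phases, if $\mu^2(m_1+m_2)\log d$ is small. We study how far this can be improved when $\mu=O(d^{-1/2})$. For $m_2=pd$, we construct spikes-and-sines examples on which recovery fails once $\mu^2m_1\log d$ exceeds an explicit rate $a_{\rm det}(p)$. For $p\le0.06$, we prove that these examples are extremal: below that rate, all phase patterns on the random support are recovered with probability tending to one. With random phases on both supports, the threshold is a second rate, which we prove exact for $p\le0.22$. It is strictly larger when $p>0$. At $p=0.06$, deterministic phases reduce the admissible $m_1$ by about a third.

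***Index Terms*—** basis pursuit, deterministic phases, sharp threshold, Dirac comb, large deviations

## 1. INTRODUCTION

Let $\Phi=[\Phi_1\ \Phi_2]$ be a pair of orthonormal bases of $\mathbb C^d$. Its coherence $\mu\ge d^{-1/2}$ is the largest modulus of an entry of $\Phi_2^*\Phi_1$. Basis pursuit [2] attempts to find a sparse $x$ from $\Phi x$ by solving

$$\min\|\tilde x\|_1\quad\text{subject to}\quad\Phi\tilde x=\Phi x.\tag{P1}$$

**Background:** Guarantees that cover every signal and every pair stop at sparsity of order $1/\mu$ [3]. Random supports and phases raise this to order $1/(\mu^2\log d)$ [4, 5]. Li, Oymak and Hassibi [1] found that the two kinds of randomness can be split between the bases. It suffices to randomize the phases of the $m_1$ atoms from $\Phi_1$ and the positions of the $m_2$ atoms from $\Phi_2$. Their condition has the same order as before, so the deterministic phases on $\Phi_2$ appear to be free.

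**Contributions:** We find the limit of this hybrid model. Let $I_0(\theta)=\frac1{2\pi}\int_0^{2\pi}e^{\theta\cos t}dt$, and define

$$\begin{aligned}
a_{\rm det}(p)&=\max_{\theta\ge0}\Big\{-\tfrac{\theta^2}{4}-\log\big((1-p)e^{-\theta}+pe^{\theta}\big)\Big\},\\
a_{\rm rnd}(p)&=\max_{\theta\ge0}\Big\{-\tfrac{\theta^2}{4}-\log\big((1-p)e^{-\theta}+pI_0(\theta)\big)\Big\}.
\end{aligned}\tag{1}$$

Let $m_2=\lfloor pd\rfloor$. Theorem 6.1 gives examples with fixed phases on $\Phi_2$ in which (P1) fails when $\mu^2m_1\log d$ tends to any number above $a_{\rm det}(p)$. Theorem 6.2 proves recovery below this value for every pair with $\mu=O(d^{-1/2})$, provided $p\le0.06$. It even allows the phases on $\Phi_2$ to be chosen after all the randomness is revealed. For random phases on $\Phi_2$, the same theorems give the exact threshold $a_{\rm rnd}(p)$ for $p\le0.22$.

For such pairs, the logarithm in [1] is therefore necessary for $m_1$ and unnecessary for $m_2$. Both rates equal $1$ at $p=0$, so in the regime of [1] deterministic phases do not even affect the leading constant. They do have a price when $m_2$ is proportional to $d$:

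$$a_{\rm det}(0.06)\approx0.433,\qquad a_{\rm rnd}(0.06)\approx0.645.$$

The main tool is Lemma 4.3. It makes a Chernoff bound hold for the large entries of all null vectors at once, with no loss in the exponent. The small entries are handled by comparison with the fully random model, where we use a theorem of [6].

## 2. BACKGROUND AND NOTATION

Logarithms are natural, $\langle x,y\rangle=x^*y$, and "w.h.p." means with probability tending to one as $d\to\infty$. The clipping map $[z]_t=\operatorname{sgn}(z)\min(|z|,t)$ is 1-Lipschitz on $\mathbb C$. It acts entrywise on vectors.

**Definition 2.1.** *In the* hybrid model, *$x=(x_1,x_2)$ has arbitrary nonzero magnitudes on supports $T_1,T_2\subseteq\{1,\dots,d\}$. The set $T_1$ is fixed, of size $m_1$, and carries i.i.d. uniform phases $\zeta$. The set $T_2$ is uniform among sets of size $m_2$ and independent of $\zeta$. Its phases $\eta_j$ are arbitrary in case* (det). *In case* (rnd) *they are i.i.d. uniform and independent of $(\zeta,T_2)$.*

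Put $U=-\Phi_2^*\Phi_1$, so that the null vectors of $\Phi$ are the pairs $(w,u)$ with $u=Uw$. Let $U_{T_1}$ consist of the columns of $U$ in $T_1$, and set

$$P=U_{T_1}U_{T_1}^*,\qquad g=U_{T_1}\zeta.$$

Write $w'$ for $w$ with its entries in $T_1$ set to zero. Let $\mathcal K$ be the set of all $v=(w',u)$ with $\|v\|_1=1$ that arise from null vectors. They satisfy

$$u=Pu+Uw'.\tag{2}$$

Let $\delta_j$ be the indicator of $j\in T_2$. Define

$$f_j(z)=\begin{cases}-|z|&\text{if }\delta_j=0,\\ |z|&\text{if }\delta_j=1\text{ in case (det)},\\ \operatorname{Re}(\bar\eta_jz)&\text{if }\delta_j=1\text{ in case (rnd)},\end{cases}\qquad f(u)=\operatorname{Re}\langle g,u\rangle+\sum_jf_j(u_j).$$

The function $f$ is positively homogeneous, and it is additive over decompositions of $u$ that preserve the phase of each entry. It increases with $T_2$, which will let us work with i.i.d. Bernoulli($p$) variables $\delta_j$. For such variables put

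$$\psi(\theta)=\theta^2/4+\log\mathbb Ee^{\theta f_1(1)},\qquad a_*(p)=\max_{\theta\ge0}\,(-\psi(\theta)).$$

Then $a_*$ is the rate in (1) for the case at hand. Since $-\psi(\theta)\le\theta-\theta^2/4$, the maximum is attained in $[0,4]$. Hence $a_*$ is continuous and at most $1$.

## 3. PREVIOUS WORK

Our starting point is Theorem 6.2 of [1]. Its analogue for case (rnd) is due to Tropp [5].

**Theorem 3.1** (Li, Oymak, Hassibi)**.** *Let $d\ge80$, $m_1,m_2\ge2$ and $s\ge1$, and fix the phases $\eta$ in advance. There is an absolute constant $C>0$ such that, if $\mu^2(m_1+m_2)s\log d\le C$, then* (P1) *recovers $x$ with probability at least $1-d^{-s}$.*

The proof in [1] takes $C\le1/2304$, and our examples show that no $C>1$ is possible. Our recovery theorem has a much weaker sparsity condition. However, it assumes $\mu=O(d^{-1/2})$ and gives no polynomial bound on the failure probability.

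Nguyen and Tran [7] and X. Li [8] allow a second support of linear size in related models with randomly sampled rows. They use a weighted program and require $m_1=O(d/\log^2d)$.

When both supports and all phases are random, the exact threshold was recently found by Chen, Zhang, Ji, Dong and Liu. We need the following special case of their Theorem 1 [6].

**Theorem 3.2** (Chen et al.)**.** *Let $\mu=O(d^{-1/2})$. Let $x\in\mathbb C^{2d}$ have a uniformly random support of size $k$ and i.i.d. uniform phases, where $k/(2d)\to q\in(0,1)$. Then* (P1) *recovers $x$ w.h.p. if*

$$\min_{t>0}\big\{q(1+t^2)+(1-q)\mathbb E(|Z|-t)_+^2\big\}<\tfrac12,$$

*where $Z$ is standard complex Gaussian. This condition reads $q<0.2289\ldots$.*

The hypothesis in [6] is that each column of $\frac12(\Phi^*\Phi-I)$ has $\|\cdot\|_4^4=O(1/d)$. Here that quantity is at most $\mu^2/16$. Theorem 3.2 covers neither fixed supports nor fixed phases. Indeed, Theorem 6.1 shows that a fixed support of vanishing density can destroy recovery.

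## 4. CONCENTRATION INEQUALITIES

In this section and in Lemmas 5.2 and 5.3, the $\delta_j$ are i.i.d. Bernoulli($p$), $d$ is large, and

$$\mu\le K/\sqrt d,\qquad\mu^2m_1\log d\le a,\qquad0<a<a_*(p).$$

Fix $\epsilon>0$ so that $\rho=1+2\epsilon$ satisfies $\rho^5a<a_*(p)$. Constants $C$ may depend on $K,p,a,\epsilon$, and all $o(1)$ terms are uniform over $\mathcal K$. Put

$$L=\log d,\qquad\lambda=a/L,\qquad\kappa=1/\log L,\qquad t_l=\lambda\rho^{-l}\quad(l\ge0).$$

Then $m_1\le d/L$, $|P_{ij}|\le\lambda$ and $\|Pe_j\|_2^2\le\lambda$. Since $\mu\le\lambda$, identity (2) gives $\|u\|_\infty\le t_0$ on $\mathcal K$.

**Lemma 4.1.** *If $\|z\|_\infty\le1$ and $\theta\ge0$, then $\mathbb Ee^{\theta f(z)}\le e^{\psi(\theta)\|z\|_1}$. Moreover, w.h.p. $f$ is 4-Lipschitz in the $\ell_1$ norm.*

*Proof.* The inequality $I_0(t)\le e^{t^2/4}$ gives

$$\mathbb Ee^{\theta\operatorname{Re}\langle g,z\rangle}\le e^{\theta^2\|Pz\|_2^2/4},$$

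and $\|Pz\|_2^2\le\|z\|_1$. Each $f_j(z_j)$ is distributed as $|z_j|f_1(1)$, so Jensen's inequality gives $\mathbb Ee^{\theta f_j(z_j)}\le(\mathbb Ee^{\theta f_1(1)})^{|z_j|}$. Independence yields the first claim.

Applied to $z=\pm e_j,\pm\mathrm ie_j$, the display gives $\mathbb P\{|g_j|>3\}\le4e^{-4/\lambda}\le4d^{-4}$. This proves the second claim. □

The next estimate uses Maurey's sampling method; see [10].

**Lemma 4.2.** *For $s\ge1$, the set $\{Uw:\|w\|_1\le1\}$ is covered by at most $\exp(Cds^{-5/4})$ balls of radius $s/d$ in $\ell_\infty$.*

*Proof.* If $s/d\ge\mu$, one ball suffices. Otherwise $s<K\sqrt d$, so $n=\lceil ds^{-3/2}\rceil\le2ds^{-3/2}$.

Write $w/2$ as the mean of a random vector with values in $\{0,\pm e_j,\pm\mathrm ie_j\}$. Let $k$ be the sum of $n$ independent copies, and put $y=Uw-\frac2nUk$. Each $y_j$ is an average of $n$ independent centered variables bounded by $3\mu$, so $\mathbb E|y_j|^6\le C\mu^6/n^3$. Hence some outcome satisfies

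$$\sum_j|2dy_j/s|^6\le Cds^{-3/2}\le Cn.$$

Round the real and imaginary parts of $2dy/s$ toward zero to obtain $k'$. Then $\|k'\|_1\le Cn$, and $\frac2nUk+\frac s{2d}k'$ is within $s/d$ of $Uw$ in $\ell_\infty$.

At most $\binom{4d+M}{M}$ points of $\mathbb Z^{2d}$ have $\ell_1$ norm at most $M$. The number of pairs $(k,k')$ is therefore at most $\exp(Cn\log(es))\le\exp(Cds^{-5/4})$. □

For $v\in\mathcal K$, define

$$B(t)=\frac1\lambda+\sum_{i=1}^{2d}\min(|v_i|/t,1)^2.$$

Summing geometric series for each entry gives

$$\sum_{l\ge0}t_lB(t_l)\le C.\tag{3}$$

The number of indices $l$ with $L^{1/4}\le t_ld\le L^{1/2}$ is of order $1/\kappa$. So there is a constant $C_0$ such that every $v\in\mathcal K$ has a grid value $t_*=t_{l_*}$ with

$$L^{1/4}\le t_*d\le L^{1/2},\qquad t_*B(t_*)\le C_0\kappa.\tag{4}$$

We choose one such value and call it the *cutoff* of $v$.

**Lemma 4.3** (Large entries)**.** *There is $c_1>0$ such that w.h.p., for all $v=(w',u)\in\mathcal K$, the vector $u^\sharp=u-[u]_{t_*}$ satisfies*

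$$f(u^\sharp)\le-c_1\|u^\sharp\|_1+o(1).$$

The proof encodes $u$ one level at a time. Approximation by levels appears in [11], and [12] pays for a code with a decreasing potential and then takes a weighted union bound. Those arguments lose constant factors. Here the code must match the cost of naming a Dirac comb, which is about $\log d$ for every $1/\lambda$ coordinates.

*Proof.* Let $\Lambda_l(u)=[u]_{t_{l-1}}-[u]_{t_l}$ and $\Delta_l=t_{l-1}-t_l$. Then $u^\sharp=\sum_{l=1}^{l_*}\Lambda_l(u)$.

*Step 1: the code.* An encoder who knows $v$ maintains a vector $b$ in the range of $P$, initially $0$. Its residual is $r=Pu-b$. There is a stage for each $l\ge1$ with $t_ld\ge L^{1/4}$, and stage $l$ works at scale $t=t_{l+1}$.

The stage begins by naming a center $y$ from Lemma 4.2, with $s=\kappa td$, such that $\|Uw'-y\|_\infty\le\kappa t$. The cost of this choice is the logarithm $h_l$ of the number of centers. For the current $b$, put

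$$A=\{j:|b_j+y_j|>\epsilon t\},\qquad\hat u=(b+y)\mathbf 1_A.$$

Fix an integer $J$ with $\rho(2\cos(\pi/J)-1)>1$. Four types of move are available.

- **(a)** Add $(t/\lambda)\omega Pe_j$ to $b$, where $1\le j\le d$ and $\omega^J=1$. The cost is $\log(4Jd)$.
- **(b)** If $A\neq\emptyset$, add $\kappa t\frac{|A|}n\sum_{k=1}^n\omega_kPe_{j_k}$ to $b$, where $n=\lceil\lambda|A|\rceil$, $j_k\in A$ and $\omega_k^4=1$. The order of the terms is ignored. The cost is $\log4+n\log(5e/\lambda)$.
- **(c)** Replace $b$ by $P\hat u$. The cost is $\log4$.
- **(d)** Output $\hat u$ and end the stage. The cost is $\log4$.

Call a move *profitable* if it lowers $\|r\|_2^2$ by at least $t^2/(\rho a)$ times its cost. The encoder makes profitable moves until none is left, which takes finitely many steps. It then makes move (d).

There are at most $\binom{4|A|+n}n\le(5e/\lambda)^n$ moves of type (b). Thus $e^{-\text{cost}}$ sums to at most $1/4$ over each type. The available moves and the output depend only on the choices already made. Consequently

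$$\sum_\tau e^{-\operatorname{cost}(\tau)}\le1,\tag{5}$$

where $\tau$ ranges over all possible transcripts of stages $1,\dots,l$. The code does not depend on $\zeta$, $T_2$ or $\eta$.

*Step 2: accuracy at the end of stage $l$.* Note that $\langle Pe_j,r\rangle=r_j$. If $|r_j|>t$, some move (a) lowers $\|r\|_2^2$ by at least $(2\cos(\pi/J)-1)t^2L/a$. Such a move is profitable for large $d$. Hence $\|r\|_\infty\le t$ at the end of the stage.

Consider a random move (b), with the $j_k$ independent and uniform in $A$. Choose $\omega_k$, as a function of $j_k$, so that $\operatorname{Re}(\bar\omega_kr_{j_k})\ge|r_{j_k}|/2$. The vector $\frac{|A|}n\sum_k\omega_kPe_{j_k}$ has mean of squared norm at most $|A|$, and variance at most $\lambda|A|^2/n\le|A|$. The expected decrease of $\|r\|_2^2$ is therefore at least

$$\kappa t\|r_A\|_1-2\kappa^2t^2|A|.$$

Since $\lambda\log(1/\lambda)=o(\kappa^2)$, the cost is at most $C\kappa^2(|A|+1/\lambda)$. No move is profitable, so $\|r_A\|_1\le C\kappa t(|A|+1/\lambda)$.

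By (2), the error $E=u-b-y$ equals $r+(Uw'-y)$. Hence

$$\|E\|_\infty\le(1+\kappa)t,\qquad\|E_A\|_1\le C\kappa t(|A|+1/\lambda).$$

Every $j\in A$ has $|u_j|>\epsilon t/2$ or $|E_j|>\epsilon t/2$. This gives $|A|\le CB(t_l)+C\kappa(|A|+1/\lambda)$, and so $|A|+1/\lambda\le CB(t_l)$.

For $j\notin A$ we have $|u_j|\le(1+\epsilon+\kappa)t\le t_l$. Thus $\Lambda_l(u)$ and $\Lambda_l(\hat u)$ both vanish off $A$, and

$$\|\Lambda_l(u)-\Lambda_l(\hat u)\|_1\le2\|E_A\|_1\le C\kappa t_lB(t_l).\tag{6}$$

Let $D_l$ be the value of $\|r\|_2^2$ at the end of stage $l$. Move (c) is not profitable, so $D_l\le\|u-\hat u\|_2^2+Ct^2$. We also have $\|E_A\|_2^2\le2t\|E_A\|_1$ and $\kappa B(t_l)\ge1$. It follows that

$$D_l\le\sum_{j:\,|u_j|\le t_l}|u_j|^2+C\kappa t_l^2B(t_l).\tag{7}$$

This holds for $D_0=\|Pu\|_2^2$ too, because $\|u\|_\infty\le t_0$.

*Step 3: the total cost.* Let $\tau_l$ be the encoder's transcript through stage $l$. That stage costs at most

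$$\rho a(D_{l-1}-D_l)/t_{l+1}^2+h_l+\log4.$$

Lemma 4.2 and (4) give

$$\sum_{l\le l_*}t_{l-1}(h_l+\log4)\le C\kappa^{-5/4}(t_*d)^{-1/4}+C\lambda=o(1).$$

Since $\sum_{i\ge l}\Delta_i\le t_{l-1}$, we obtain

$$\sum_{l=1}^{l_*}\Delta_l\operatorname{cost}(\tau_l)\le\rho^4a\sum_{l=1}^{l_*}\frac{D_{l-1}-D_l}{t_l}+o(1).$$

After summation by parts, the sum on the right is at most

$$\frac{D_0}{t_1}+\sum_{l=1}^{l_*-1}D_l\Big(\frac1{t_{l+1}}-\frac1{t_l}\Big).$$

Insert (7). By (3), its error terms contribute $O(\kappa)$. An entry $u_j$ contributes $|u_j|^2/t_{i+1}$, where $i$ is the largest index below $l_*$ with $|u_j|\le t_i$. If $|u_j|>t_*$, this is at most $\rho|u_j|=\rho|u_j^\sharp|+\rho t_*$. Otherwise it equals $|u_j|^2/t_*$. The entries therefore contribute at most $\rho\|u^\sharp\|_1+\rho t_*B(t_*)$. By (4),

$$\sum_{l=1}^{l_*}\Delta_l\operatorname{cost}(\tau_l)\le\rho^5a\|u^\sharp\|_1+o(1).\tag{8}$$

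*Step 4: the union bound.* Choose $\theta>0$ with $\psi(\theta)=-a_*(p)$. A transcript $\tau$ through stage $l$ determines the vector $z_\tau=\Lambda_l(\hat u)/\Delta_l$, and $\|z_\tau\|_\infty\le1$. By Lemma 4.1, Markov's inequality and (5), the bound

$$\theta f(z_\tau)\le-a_*(p)\|z_\tau\|_1+\operatorname{cost}(\tau)+\sqrt L$$

holds for all transcripts at all $O(L)$ stages, except with probability $O(Le^{-\sqrt L})$.

Apply it to $\tau_l$, multiply by $\Delta_l$, and sum over $l\le l_*$. By (6), (3) and the Lipschitz bound, replacing each $\Lambda_l(\hat u)$ with $\Lambda_l(u)$ introduces a total error $O(\kappa)$. Also $\sqrt L\sum_l\Delta_l\le\lambda\sqrt L=o(1)$. Both $f$ and $\|\cdot\|_1$ are additive over the layers of $u$, so (8) gives

$$\theta f(u^\sharp)\le-\big(a_*(p)-\rho^5a\big)\|u^\sharp\|_1+o(1).\qquad\square$$

We will also use the following inequality [14, Theorem 6.7].

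**Lemma 4.4.** *Let $Z$ be a function of independent variables, and let $Z_j$ be its infimum over the $j$th variable. If $\sum_j(Z-Z_j)^2\le V$ always holds, then $\mathbb P\{Z>\mathbb EZ+t\}\le e^{-t^2/(2V)}$ for $t>0$.*

## 5. ℓ₁-DUALITY

We first express the usual optimality condition in terms of $f$.

**Lemma 5.1.** *If $f(u)<\|w'\|_1$ for all $(w',u)\in\mathcal K$, then $x$ is the unique solution of* (P1). *In case* (det) *this holds for all $\eta$ at once.*

*Conversely, suppose a null vector has $f(u)>\|w'\|_1$. In case* (det), *suppose also that $\eta\equiv1$ and $u\ge0$. Then $x$ is not a solution.*

*Proof.* The right derivative of the convex function $t\mapsto\|x-t(w,u)\|_1$ at $0$ is

$$\|w'\|_1-\operatorname{Re}\langle\zeta,w_{T_1}\rangle-\sum_{j\in T_2}\operatorname{Re}(\bar\eta_ju_j)+\sum_{j\notin T_2}|u_j|.$$

Since $\langle\zeta,w_{T_1}\rangle=\langle g,u\rangle$, this is at least $\|w'\|_1-f(u)$. Equality holds under the hypotheses of the converse. Every nonzero null vector has $u\ne0$, so it can be scaled to give an element of $\mathcal K$. □

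Next we compare the hybrid model with the fully random one. For $y=(w,u)\in\mathbb C^{2d}$, write

$$G(y)=\sum_{i=1}^{2d}G_i(y_i)=-\|w\|_1+\sum_jf_j(u_j).$$

Fix $q=0.228$. Let $\xi_1,\dots,\xi_{2d}$ be i.i.d. with the law $\nu$ that puts mass $1-q$ at $0$ and spreads mass $q$ uniformly on the unit circle. Set $H_\xi(y)=\sum_iH_i(y_i)$, where $H_i(z)=\operatorname{Re}(\bar\xi_iz)$ if $\xi_i\neq0$, and $H_i(z)=-|z|$ otherwise.

As in [1], an enlarged random support compensates for the missing random phases. We implement this idea one coordinate at a time, as in the proof of the contraction principle [13].

**Lemma 5.2** (Comparison)**.** *Assume $0<p\le0.061$ in case* (det), *or $0<p<q$ in case* (rnd). *There are $\sigma\in(0,1]$ and $c>0$, depending only on $p$ and the case, such that every nonempty compact $\mathcal Y\subset\mathbb C^{2d}$ satisfies*

$$\mathbb E\max_{y\in\mathcal Y}\big(\sigma G(y)+c\|y\|_1\big)\le\mathbb E\max_{y\in\mathcal Y}H_\xi(y).$$

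*Proof.* We first choose $\sigma$, $c$ and a number $\beta\ge0$ with

$$(1-p)(\sigma-c)\ge\beta+1-q.\tag{9}$$

In case (det), let $\alpha=\pi p/q$ and $\sigma_0=(\sin\alpha)/\alpha$. Then $\sigma_0\ge1-\alpha^2/6>0.882$, so $(1-2p)\sigma_0>0.774>1-q$. Take

$$2c=(1-2p)\sigma_0-(1-q),\qquad\sigma=\sigma_0-c,\qquad\beta=p\sigma_0.$$

In case (rnd), let $c=2(1-\sigma)/\pi$ and $\beta=pc$. Since $p<q$, we can take $\sigma<1$ so close to $1$ that (9) holds and $p(2-\sigma)\le q$.

Now replace the terms $\sigma G_i+c|\cdot|$ by $H_i$ one at a time. After conditioning on the other coordinates, it suffices to prove that every continuous $Q$ satisfies

$$\mathbb E\max_{\mathcal Y}\big(Q(y)+\sigma G_i(y_i)+c|y_i|\big)\le\mathbb E\max_{\mathcal Y}\big(Q(y)+H_i(y_i)\big).$$

Choose a maximizer on the left as a measurable function of $G_i$, and let $z$ be its $i$th entry. It is enough to couple $\xi_i\sim\nu$ with $G_i$ so that

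$$\mathbb EH_i(z)\ge\mathbb E\big(\sigma G_i(z)+c|z|\big).\tag{10}$$

For a coordinate of the first basis, $z$ is constant and $\mathbb EH_i(z)=-(1-q)|z|$. So (10) follows from (9).

For coordinate $j$ of the second basis, draw $\xi_i$ as follows on the event $\delta_j=1$. If $z=0$, the arcs may be centered anywhere.

- In case (det), take $\xi_i$ uniform on the arc of half-width $\alpha$ centered at $\operatorname{sgn}z$.
- In case (rnd), take $\xi_i=\eta_j$ with probability $\sigma$. Otherwise take it uniform on the half circle centered at $\operatorname{sgn}z$.

In both cases, the event $\delta_j=1$ contributes equally to the two sides of (10), and $|\mathbb E\xi_i\delta_j|\le\beta$. Moreover, the measure $\mathbb P\{\xi_i\in\cdot\,,\ \delta_j=1\}$ has density at most $q$ with respect to the uniform law. So on $\delta_j=0$ we can draw $\xi_i$ from the remainder of $\nu$, which includes the whole atom at $0$.

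On that event $z$ is a constant $z_0$. Since $\mathbb E\xi_i=0$, inequality (9) gives

$$\mathbb E\big[H_i(z)(1-\delta_j)\big]\ge-(\beta+1-q)|z_0|\ge-(1-p)(\sigma-c)|z_0|.$$

This proves (10). □

**Lemma 5.3** (Small entries)**.** *For $p$ as in Lemma 5.2, w.h.p. all $v=(w',u)\in\mathcal K$ satisfy*

$$f([u]_{t_*})-\|[w']_{t_*}\|_1\le-\frac c\sigma\|[v]_{t_*}\|_1+o(1).$$

*Proof.* Fix one of the $O(1/\kappa)$ possible values of $s=t_*d$, and put $R^2=C_0\kappa s/d$. Let $v$ have this cutoff, and write $v^\flat=[v]_{t_*}$. By (4), $\|v^\flat\|_2\le R$. Hence

$$|\langle g,[u]_{t_*}\rangle|\le\sqrt{m_1}\,R=o(1),$$

and it remains to bound $G(v^\flat)$.

The vector $v^\flat$ differs from a null vector only on $T_1$ and on the clipped entries. There are at most $m_1+B(t_*)\le C\kappa d/s$ such coordinates. Thus $\Phi v^\flat$ lies in the span of $k=\lceil C\kappa d/s\rceil$ columns of $\Phi$, and its norm is at most $\sqrt2R$. The set of all such vectors has a Euclidean $(\kappa/\sqrt d)$-net $\mathcal N$ with

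$$|\mathcal N|\le\binom{2d}k\Big(1+\frac{3R\sqrt d}\kappa\Big)^{2k}\le e^{Ck\log L}\le e^{Cd/s}.$$

For $b\in\mathcal N$, let

$$\mathcal Y_b=\{y:\|y\|_1\le1,\ \|y\|_2\le R,\ \|\Phi y-b\|_2\le\kappa/\sqrt d\},$$

and discard the empty sets. Each $v^\flat$ belongs to some $\mathcal Y_b$. Put $Z_b=\max_{\mathcal Y_b}(\sigma G+c\|\cdot\|_1)$.

We claim that w.h.p. there is a dual vector $h$ with

$$(\Phi^*h)_i=\xi_i\ \text{ whenever }\xi_i\ne0,\qquad\|\Phi^*h\|_\infty\le1.$$

Indeed, $\operatorname{supp}\xi$ can be coupled to lie w.h.p. inside a uniform support of density $0.2285$ carrying i.i.d. uniform phases that extend those of $\xi$. Theorem 3.2 and the optimality condition for (P1) supply a dual vector for the larger support, and the same vector serves for $\xi$.

Such an $h$ has $\|h\|_2\le\sqrt d$. For $y\in\mathcal Y_b$ it gives

$$H_{\pm\xi}(y)\le\pm\operatorname{Re}\langle h,\Phi y\rangle\le\pm\operatorname{Re}\langle h,b\rangle+\kappa.$$

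Therefore $\max_{\mathcal Y_b}H_\xi+\max_{\mathcal Y_b}H_{-\xi}\le2\kappa$ whenever $h$ exists. The two maxima have the same law and never exceed $1$. By Lemma 5.2, $\mathbb EZ_b\le o(1)$ uniformly in $b$.

Changing $(\delta_j,\eta_j)$ lowers $Z_b$ by at most twice the modulus of the corresponding entry of a maximizer. Lemma 4.4 thus applies with $V=4R^2$, and

$$\mathbb P\{Z_b>\mathbb EZ_b+\kappa^{1/4}\}\le\exp\Big(-\frac{d}{8C_0\sqrt\kappa\,s}\Big).$$

Since $\kappa\to0$, a union bound over $b$ and $s$ completes the proof. □

## 6. MAIN RESULTS

We begin with the examples. Dirac combs are the classical obstruction to recovery [3], and they were used in [9] to show that a logarithm is needed in Fourier sampling. Here they give the exact rate.

**Theorem 6.1** (Failure)**.** *For every $a>0$ there are dimensions $d\to\infty$ and sets $T_1$ in the spikes-and-sines dictionary, with $\mu^2m_1\log d\to a$, that have the following property. Let $0\le p<1$ and $m_2=\lfloor pd\rfloor$. Then w.h.p. $x$ is not a solution of* (P1) *in each of these cases:*

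1. *$a>a_{\rm det}(p)$ and all phases on $T_2$ equal $1$;*
2. *$a>a_{\rm rnd}(p)$ and the phases on $T_2$ are i.i.d. uniform.*

*Proof.* If $p>0$, decrease it slightly while keeping $a>a_*(p)$. A Bernoulli set of the new density can be coupled to lie inside $T_2$ w.h.p. Since $f$ increases with $T_2$, we may assume that the $\delta_j$ are i.i.d. Bernoulli($p$).

For $k\to\infty$, put

$$n=\lceil e^{ak}\rceil,\qquad d=k^2n,\qquad T_1=k\mathbb Z_d.$$

Then $m_1=kn$ and $\mu^2m_1\log d=(\log d)/k\to a$. Write $\mathrm e(t)=e^{2\pi\mathrm it}$. We have $U_{ji}=d^{-1/2}\mathrm e(ij/d)$, up to a sign that we absorb into $\zeta$.

Consider the $n$ disjoint combs

$$S_r=kr+kn\mathbb Z_d,\qquad0\le r<n,$$

each of size $k$. For $u=\mathbf 1_{S_r}$, the vector $w=U^*u$ is supported on $T_1$, so $w'=0$. By Lemma 5.1, it suffices to find $r$ with $f(\mathbf 1_{S_r})>0$.

Define the i.i.d. variables

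$$\chi_i=k^{-1/2}\sum_{b=0}^{k-1}\zeta_{k(i+bn)},\qquad0\le i<n,$$

and let $\hat\chi_r=n^{-1/2}\sum_i\chi_i\mathrm e(ir/n)$. On $S_r$, the vector $g$ is constant and equal to $\hat\chi_r/\sqrt k$. Hence

$$f(\mathbf 1_{S_r})=\sqrt k\operatorname{Re}\hat\chi_r+\sum_{j\in S_r}f_j(1).$$

The law of $\chi_i$ tends to the standard complex Gaussian law and has the same second moment. We can therefore form i.i.d. pairs $(\chi_i,\gamma_i)$, independent of $(T_2,\eta)$, with $\gamma_i$ standard complex Gaussian and $\mathbb E|\chi_i-\gamma_i|^2=o(1)$. Symmetrization and the maximal inequality for Rademacher sums give

$$\mathbb E\max_r|\hat\chi_r-\hat\gamma_r|\le C\sqrt{\log(2n)}\,\big(\mathbb E|\chi_0-\gamma_0|^2\big)^{1/2}=o(\sqrt k).$$

Thus w.h.p. $f(\mathbf 1_{S_r})=W_r+o(k)$ for all $r$, where

$$W_r=\sqrt k\operatorname{Re}\hat\gamma_r+\sum_{j\in S_r}f_j(1).$$

The $\hat\gamma_r$ are i.i.d. standard complex Gaussians, so the $W_r$ are independent. Each is distributed as a sum of $k$ i.i.d. variables with cumulant generating function $\psi$. Cramér's theorem gives

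$$\mathbb P\{W_r>tk\}\ge e^{-k(I(t)+o(1))},\qquad I(t)=\sup_{\theta\ge0}\,(\theta t-\psi(\theta)).$$

The function $I$ is finite and convex, hence continuous, and $I(0)=a_*(p)<a$. Choose $t>0$ with $I(t)<a$. Then $n\,\mathbb P\{W_r>tk\}\to\infty$, so w.h.p. some $W_r$ exceeds $tk$. For that $r$ we have $f(\mathbf 1_{S_r})>0$. □

The next theorem shows that, in the stated ranges, no other pair of bases or fixed support has a lower threshold.

**Theorem 6.2** (Recovery)**.** *Fix $K\ge1$, $p\ge0$ and $a>0$. Consider the hybrid model in any sequence of pairs of orthonormal bases, with any sets $T_1$, such that*

$$\mu\le K/\sqrt d,\qquad\mu^2m_1\log d\le a,\qquad m_2\le pd.$$

1. *If $p\le0.06$ and $a<a_{\rm det}(p)$, then w.h.p. $x$ is the unique solution of* (P1), *simultaneously for all magnitudes and all phases on $T_2$.*
2. *If $p\le0.22$, $a<a_{\rm rnd}(p)$, and the phases on $T_2$ are i.i.d. uniform, then w.h.p. $x$ is the unique solution of* (P1) *for all magnitudes.*

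*Proof.* Increase $p$ slightly, so that $a<a_*(p)$ still holds and Lemma 5.2 applies. A Bernoulli set of the new density can be coupled to contain $T_2$ w.h.p. By monotonicity of $f$, we may assume that the $\delta_j$ are i.i.d. Bernoulli($p$).

Split each $v=(w',u)\in\mathcal K$ at its cutoff. Additivity of $f$ and Lemmas 4.3 and 5.3 show that w.h.p., uniformly over $\mathcal K$,

$$f(u)-\|w'\|_1\le-c_1\|u-[u]_{t_*}\|_1-\|w'-[w']_{t_*}\|_1-\frac c\sigma\|[v]_{t_*}\|_1+o(1).$$

The three norms on the right sum to $\|v\|_1=1$, so the right side is negative for large $d$. Lemma 5.1 completes the proof. □

**Corollary 6.3.** *For $0<p\le0.22$ we have $a_{\rm det}(p)<a_{\rm rnd}(p)$. Take any $a$ strictly between them, the dictionaries and sets $T_1$ of Theorem 6.1, and $m_2=\lfloor pd\rfloor$. Then* (P1) *succeeds w.h.p. with i.i.d. uniform phases on $T_2$, and fails w.h.p. when those phases all equal $1$.*

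*Proof.* In case (rnd) we have $\psi'(0)=-(1-p)<0$, so $a_{\rm rnd}(p)>0$. Also $I_0(\theta)<e^\theta$ for $\theta>0$. Together these give the strict inequality. The rest follows from Theorems 6.1 and 6.2. □

**Remark 6.4.** The limits $0.06$ and $0.22$ come from Lemma 5.2, and we do not claim that they are optimal. Some restriction on $p$ is needed, however. Take spikes and sines, $T_1=\emptyset$, Bernoulli($p$) indicators, and $u_j=\delta_j\eta_j$. Then

$$f(u)-\|w'\|_1=|T_2|-\|U^*u\|_1.$$

The central limit theorem gives $\mathbb E\|U^*u\|_1=(\frac12\sqrt{\pi V}+o(1))d$, where $V=p(1-p)$ for $\eta\equiv1$ and $V=p$ for uniform phases. By Markov's inequality, recovery fails with probability bounded away from zero when $p>\pi/(4+\pi)\approx0.44$ or $p>\pi/4$, respectively. The rates in (1), on the other hand, stay positive for all $p<1/2$ and $p<1$. We leave open the exact thresholds at intermediate densities and for $\mu\gg d^{-1/2}$.
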